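# Competitive Refinement of Makespan Bounds in Robust Temporal Networks, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiesemann, Kuhn and Rustem bound the optimal worst-case makespan of a temporal network by means of an auxiliary graph that is refined through arc replacements. We determine how well these replacements can be chosen, measured against the best such graph with $M$ arcs. For polyhedral allocation and uncertainty sets and bi-affine task durations, we give a rule that runs in time polynomial in $M$ and the input size and comes within a factor $2$ of this benchmark. Unless $\mathcal P=\mathcal{NP}$, no such rule achieves a smaller constant factor. The greedy rule proposed with the method can miss the benchmark by a factor linear in the number of tasks until its graph has exponential size. For every fixed $k$, we also construct a sliding-window bound that achieves the factor $1+1/k$ with $M^k$ times polynomially many constraints. Unless $\mathcal P=\mathcal{NP}$, this factor is optimal among polynomial-time bounds that cover the paths of the network by that many task paths.

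**Keywords:** Robust Optimisation · Temporal Networks · Bounding Hierarchies · Automatability

## 1 Introduction

A hierarchy of bounds is useful only if one can find those of its members that are both small and accurate. We study this question for robust resource allocation in temporal networks.

Let $G=(V,E)$ be a directed acyclic graph on the tasks $V=\{1,\dots,n\}$, with unique source $1$ and unique sink $n$. Task $i$ lasts $d_i(x;\xi)\ge0$ time units. The allocation $x$ is chosen from a nonempty, convex and compact set $X\subset\mathbb R^m$ before the parameters $\xi\in\Xi$ are revealed. The smallest achievable worst-case makespan is

$$\mathrm{OPT}=\min_{x\in X}\max_P\phi(x;P),\qquad\text{where}\quad\phi(x;P)=\max_{\xi\in\Xi}\sum_{i\in P}d_i(x;\xi)\tag{1}$$

and $P$ ranges over the *task paths*, that is, the node sets of paths in $G$.

Wiesemann, Kuhn and Rustem [14] show that (1) is $\mathcal{NP}$-hard and develop convergent bounds for it. Their upper bounds cut each path into pieces and let every piece suffer its own worst case. The pieces are stored as the arcs of an auxiliary graph, and *replacements* merge them. Every sequence of replacements, if continued, reaches OPT, but the size of the graph along the way depends on the sequence. In [14] the replacements are selected greedily, without a performance guarantee.

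We ask how far a better selection can improve the method. Let $U_M$ be the best bound of any graph with at most $M$ arcs that replacements can produce. Our complexity statements concern *linear instances*, in which $X$ and $\Xi$ are polytopes and the durations are bi-affine. Running times are measured in $M$ and the input size.

1. A polynomial-time rule attains a bound of at most $2U_M$ with $\mathcal O(mn^4M)$ arcs (Theorem 3.1 and Lemma 3.1). The greedy rule can remain at $\Omega(n)\,U_M$ until it has generated $2^{\Omega(n)}$ arcs, with $M=\mathcal O(n)$ (Example 2.1).
2. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time rule guarantees $(2-\epsilon)U_M$ for a fixed $\epsilon>0$, whatever the degree of the polynomial (Theorem 5.1). This is our main result.
3. The barrier can be passed by leaving the hierarchy. For fixed $k$, a sliding-window bound attains $(1+1/k)U_M$ with $\mathcal O((mn^4M)^k)$ constraints (Theorem 3.1). Unless $\mathcal P=\mathcal{NP}$, no polynomial-time method guarantees a smaller constant factor by covering the paths of $G$, even fractionally, with $M^k$ times polynomially many task paths (Theorem 4.1).

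The accuracy and size guarantees of Theorem 3.1 hold for all convex, monotone and sub-additive $\phi$. The hardness results do not follow from the hardness of (1), since OPT is known in advance in all our instances. The difficult part is to find a small graph that certifies it.

Section 2 defines the selection problem and reviews related work. Section 3 develops the algorithm. Sections 4 and 5 establish the two matching hardness results, and Section 6 concludes.

**Notation** We write $[q]=\{1,\dots,q\}$. The indicator vector of $P\subseteq V$ is $\mathbb I_P$, the number of nodes of a graph $H$ is $|H|$, and the encoding length of an instance $\mathcal I$ is $\langle\mathcal I\rangle$. An arc is *redundant* if a longer path joins its endpoints. When $M$ is part of an input, it is written in unary.

## 2 The Selection of Replacements

We first restate the upper bounds of [14] and define our benchmark. We then discuss the greedy rule and related results.

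### 2.1 The Selection Problem

As in [14], we allow $\phi$ to be a conservative substitute for the function in (1). We assume that $\phi\ge0$ and that the following properties hold for $P\subset P'\subseteq V$.

(A1) **Monotonicity.** $\phi(x;P)\le\phi(x;P')$.

(A2) **Sub-Additivity.** $\phi(x;P')\le\phi(x;P)+\phi(x;P'\setminus P)$.

(A3) **Convexity.** $\phi(\cdot\,;P')$ is convex and continuous on $X$.

An instance is *linear* if $X$ and $\Xi$ are rational polytopes given by inequalities, each $d_i$ has rational coefficients and is affine in $x$ and in $\xi$ separately, and $\phi$ is given by (1). Linear instances satisfy (A1)–(A3). By duality, the epigraph of $\phi(\cdot\,;P)$ then has a linear programming description of polynomial size.

We append to $G$ a node $n+1$ and the arc $(n,n+1)$. A *segment* is a path with at least one arc in the extended graph. Its *tasks* are all its nodes except the last, and $\phi(x;\sigma)$ refers to the tasks of the segment $\sigma$. A *full path* is a segment from $1$ to $n+1$. If $\sigma'$ starts where $\sigma$ ends, then $\sigma\sigma'$ denotes their concatenation.

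We regard a set $\overline E$ of segments as a graph in which each segment is an arc from its first to its last node. The following is Definition 5.1 of [14] in this notation.

**Definition 2.1** *The initial graph $\overline E_1$ consists of all segments with one arc. A* successor replacement *of an arc $\sigma$ that does not end at $n+1$ removes $\sigma$ and adds $\sigma\sigma'$ for every current arc $\sigma'$ that starts where $\sigma$ ends. A* predecessor replacement *of an arc $\sigma$ that does not start at $1$ removes $\sigma$ and adds $\sigma'\sigma$ for every current arc $\sigma'$ that ends where $\sigma$ starts. A* replacement graph *is any graph obtained from $\overline E_1$ by such steps.*

If no arc ends where $\sigma$ starts, then a predecessor replacement simply deletes $\sigma$. The bound associated with $\overline E$ is

$$U(\overline E)=\min_{x\in X,\ y\in\mathbb R^{n+1}_+}\big\{y_{n+1}:\ y_l-y_j\ge\phi(x;\sigma)\ \text{ for all }\sigma\in\overline E\text{ from }j\text{ to }l\big\}.\tag{2}$$

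For fixed $x$, this is the length of a longest walk in $\overline E$ that ends at $n+1$.

**Observation 2.1** *In a replacement graph, (a) every full path is the concatenation of the arcs of some walk, and (b) distinct walks have distinct concatenations.*

**Proof** Both claims hold for $\overline E_1$. Consider a successor replacement of $\sigma$; the other case is symmetric. In a walk from $1$ to $n+1$, an occurrence of $\sigma$ is followed by another arc, with which it can be merged. This preserves (a). Conversely, splitting every arc of the form $\sigma\sigma'$, with $\sigma'$ an old arc, turns a new walk into an old walk with the same concatenation. Merging $\sigma$ with its follower recovers the new walk, so (b) is preserved. ∎

We call any set $\mathcal D$ of segments with property (a) a *dictionary*. Its *partition bound* is

$$\Pi(\mathcal D)=\min_{x\in X}\ \max_{P\text{ full}}\ \min\Big\{\sum_{l=1}^L\phi(x;\sigma_l):\ P=\sigma_1\cdots\sigma_L,\ \sigma_l\in\mathcal D\Big\}.$$

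Let $U_M$ be the minimum of $U$ over replacement graphs with at most $M$ arcs, and let $\Pi_M$ be the minimum of $\Pi$ over dictionaries with at most $M$ segments. Empty minima equal $\infty$. By (A2) and Observation 2.1,

$$\mathrm{OPT}\le\Pi_M\le U_M.$$

**Definition 2.2** *A* polynomial $\rho$-competitive rule *receives a linear instance $\mathcal I$ and a number $M$. In time polynomial in $\langle\mathcal I\rangle$ and $M$, it selects and carries out replacements that lead to a graph $\overline E$ with $U(\overline E)\le\rho\,U_M$.*

Such a rule may use more than $M$ arcs, and it may plan its replacements in advance.

### 2.2 Literature Review

The rule proposed in [14, Section 5] fixes the current allocation and applies a replacement that lowers the bound the most. It performs well on the circuits studied there, but it can be far from competitive.

**Example 2.1** Let $L\ge2$. The set $V_1$ consists of the source followed by $L$ layers of two tasks, with consecutive layers completely joined. The last layer precedes a single task, the *hub*. Two parallel chains of $L$ tasks each, which form the set $V_2$, lead from the hub to the sink. Thus $n=4L+3$.

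Let $X$ be a singleton and $\delta=L^{-2}$. Set $d_i=\delta(\xi_i+2^{-i})$ on $V_1$, $d_i=\xi_i$ on $V_2$ and $d_i=0$ elsewhere. The vector $\xi\ge0$ sums to at most one on each of $V_1$ and $V_2$.

Successor replacements merge each chain into one arc, and predecessor replacements delete the chain's remaining arcs. Hence $U_M\le1+\delta(L+2)$ for $M=|\overline E_1|=\mathcal O(n)$.

Now consider the greedy rule. Suppose that no arc passes over the hub and that the arcs starting at or after the hub are the original ones, as is the case initially. The bound is then $L$ plus the length of a longest walk to the hub. A replacement that destroys this property yields no reduction: along one of the two chains, it changes a longest walk at most by merging an arc with a zero-duration neighbour.

A walk to the hub with $r$ arcs and task set $P$ has length $\delta(r+\sum_{i\in P}2^{-i})$. By Observation 2.1(b), the longest such walk is unique. If it has two or more arcs, the successor replacement of its first arc yields a positive reduction. Under any tie-breaking, the greedy rule therefore preserves the property until every walk to the hub has a single arc. At that point the graph has at least $2^L$ arcs, and the bound still exceeds $L$. ∎

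Semidefinite bounds on the worst-case makespan are studied in [11]. Adaptive refinement is also used to partition uncertainty sets [4] and to price nested paths in column generation [13]. We are not aware of an earlier competitive guarantee, or of a hardness result, for the selection of replacements.

The closest results belong to proof complexity. A proof system is *automatable* if proofs can be found in time polynomial in the size of a shortest proof. Atserias and Müller [2] show that automating resolution is $\mathcal{NP}$-hard, and Göös, Koroth, Mertz and Pitassi [9] do the same for cutting planes. Gläser and Pfetsch [8] prove related conditional lower bounds for branch-and-bound trees. Our question is an approximate version of automatability, and its answer is a sharp threshold.

We borrow several ideas. Our algorithm grows a dictionary one symbol at a time, as in Ziv–Lempel parsing [15]. It measures progress against an unknown optimal certificate in the manner of Clarkson [5], and it averages over offsets as in the shifting technique of Hochbaum and Maass [10]. The hardness proofs start from Label Cover [1, 12] and use random restrictions to remove long arcs, in analogy with wide clauses in resolution [3].

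## 3 Competitive Upper Bounds

Let $F$ be a set of segments that do not end at $n+1$, and assume that every prefix (initial subsegment) of a member of $F$ belongs to $F$. An *atom* is a segment outside $F$ all of whose proper prefixes belong to $F$. The set $A(F)$ of atoms satisfies

$$|A(F)|\le|E|+1+n|F|.\tag{3}$$

A segment that ends at $n+1$ has exactly one atom as a prefix, namely its shortest prefix outside $F$. Hence every full path has a unique *parse* $P=\alpha_1\cdots\alpha_R$ into atoms.

We pad the parse with the one-node paths $\alpha_i=(1)$ for $i\le0$ and $\alpha_i=(n+1)$ for $i>R$. For a fixed $k\in\mathbb N$, the $i$th *window* of $P$ is $\alpha_{i-k+1}\cdots\alpha_i$. We define

$$\psi(x;P)=\frac1k\sum_{i=1}^{R+k-1}\phi(x;\alpha_{i-k+1}\cdots\alpha_i),\qquad S_k(F)=\min_{x\in X}\max_{P\text{ full}}\psi(x;P).$$

The windows whose indices lie in one residue class modulo $k$ partition the tasks of $P$. Thus $\psi(x;P)\ge\phi(x;P)$ by (A2). In particular, $S_k(F)$ bounds the worst-case makespan of its minimiser from above.

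For $k=1$, this bound belongs to the hierarchy of [14].

**Lemma 3.1** *There is a replacement graph $\overline E(F)\subseteq A(F)$ with $U(\overline E(F))=S_1(F)$. It is reached by at most $|F|+|A(F)|$ replacements, and no intermediate graph has more than $|A(F)|$ arcs.*

**Proof** Sort $F$ by the topological order of the start nodes, breaking ties by increasing length. Apply successor replacements to the members of $F$ in this order. When $\sigma$ is processed, it is a current arc, because it is original or its longest proper prefix has been processed. The arcs that leave its end node are still the original ones. Hence $\sigma$ is replaced by its extensions by one arc. The number of arcs never decreases, and the process ends with $A(F)$.

Next, visit the nodes $j\ne1$ in topological order. If no arc ends at $j$, delete the arcs that leave $j$ by predecessor replacements. Exactly the atoms reachable from the source survive. Every walk to $n+1$ now extends backwards to the parse of a full path, so (2) equals $S_1(F)$. ∎

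For general $k$, we compute $S_k(F)$ on a graph of *states*. A state records a current node and the last $k-1$ entries of a padded parse that has reached this node. An arc appends an atom that starts at the current node, or the padding $(n+1)$ if that node is $n+1$. The initial state at node $1$ and the final state at node $n+1$ contain only padding. The final state has no outgoing arcs, and we keep only the states reachable from the initial one.

The paths from the initial to the final state correspond to the full paths, and their arcs correspond to the windows. Therefore

$$S_k(F)=\min_{x\in X,\ z}\big\{z_{\rm final}-z_{\rm initial}:\ z_{s'}-z_s\ge\phi(x;\sigma)/k\ \text{ for all arcs }(s,s')\text{ with window }\sigma\big\}.\tag{4}$$

This convex program has at most $(|A(F)|+2)^k$ window constraints.

**Lemma 3.2** *There is a nonempty set $Q$ of at most $m+1$ full paths with $\min_{x\in X}\max_{P\in Q}\psi(x;P)=S_k(F)$. For linear instances, it can be found in time polynomial in the size of (4).*

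**Proof** The state graph is acyclic, so (4) is strictly feasible and has optimal Lagrange multipliers. Since $z$ is free, they form a unit flow from the initial to the final state. Decompose this flow into at most as many paths as there are arcs. A convex combination of the corresponding functions $\psi(\cdot\,;P)$ has minimum $S_k(F)$ over $X$. These paths therefore satisfy the stated equation.

Delete paths one at a time as long as the set stays nonempty and the equation is preserved. Suppose that more than $m+1$ paths remain. By minimality, there is $f<S_k(F)$ such that any $m+1$ of the convex sets $\{x\in X:\psi(x;P)\le f\}$ intersect. By Helly's theorem all of them intersect, which is a contradiction. For linear instances, the multipliers and the deletion tests require only linear programming. ∎

**Algorithm 3.1** Competitive upper bounds for (1).

1. **Initialisation.** Set $F_1=\emptyset$ and $t=1$.
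2. **Bound Problem.** Compute $f^t=S_k(F_t)$, a minimiser $x^t$ and a set $Q_t$ as in Lemma 3.2.
3. **Extension.** If every path in $Q_t$ is a single atom, stop. Otherwise, obtain $F_{t+1}$ by adding to $F_t$ all atoms except the last from the parse of each path in $Q_t$. Set $t\to t+1$ and go to Step 2.

Each $F_t$ is closed under prefixes. The algorithm does not need to know $M$.

**Theorem 3.1** *Assume (A1)–(A3) and fix $k\in\mathbb N$. For every $M$, some iteration $t\le Mn^2$ of Algorithm 3.1 satisfies*

$$\mathrm{OPT}\le f^t\le(1+1/k)\,\Pi_M\le(1+1/k)\,U_M.$$

*Up to this iteration, $|A(F_t)|=\mathcal O(mn^4M)$. For linear instances, these iterations take time polynomial in $\langle\mathcal I\rangle$ and $M$.*

**Proof** If the algorithm stops in iteration $t$, then $\psi(\cdot\,;P)=\phi(\cdot\,;P)$ for all $P\in Q_t$, and hence $f^t=\mathrm{OPT}$.

Assume that $\Pi_M<\infty$, and let $\mathcal D$ and $x^*$ attain it. Call an iteration *productive* if it adds to $F_t$ a subsegment of a member of $\mathcal D$. No segment is added twice, and none ends at $n+1$. There are thus at most $M\binom n2<Mn^2$ productive iterations.

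Consider an iteration $t$ that is not productive. Take $P\in Q_t$ and write $P=\sigma_1\cdots\sigma_L$ with $\sigma_l\in\mathcal D$ and $\sum_l\phi(x^*;\sigma_l)\le\Pi_M$. If some $\sigma_l$ shared tasks with three atoms of the parse of $P$, it would contain the middle one, and the iteration would be productive. Hence $\sigma_l$ shares tasks with at most two consecutive atoms, and so with at most $k+1$ windows.

By (A1) and (A2), the value of $\phi(x^*;\cdot)$ on a window is at most the sum of $\phi(x^*;\sigma_l)$ over those $\sigma_l$ that share tasks with it. Summing over the windows gives

$$\psi(x^*;P)\le\frac{k+1}k\sum_{l=1}^L\phi(x^*;\sigma_l)\le(1+1/k)\,\Pi_M.$$

This holds for all $P\in Q_t$, so $f^t\le(1+1/k)\Pi_M$.

Each iteration adds at most $(m+1)n$ segments to $F_t$. The remaining claims follow from (3) and Lemma 3.2. ∎

We obtain a polynomial $2$-competitive rule by running Algorithm 3.1 with $k=1$ for at most $Mn^2$ iterations, selecting the iteration with the smallest $f^t$, and carrying out the replacements of Lemma 3.1 for $F_t$.

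## 4 Limits of Path-Based Bounds

We now show that the trade-off in Theorem 3.1 is optimal. The reduction is built from an exchangeable *template*, so that we can reuse it in Section 5.

### 4.1 The Reduction

The Label Cover problem is defined as follows.

INSTANCE. *A bipartite graph with sides $\mathcal L$ and $\mathcal R$, and a map $\pi_e:[q]\to[q]$ for each edge $e$.*

QUESTION. *Are there labels $a_u\in[q]$ such that $\pi_e(a_u)=a_{u'}$ for all edges $e=(u,u')\in\mathcal L\times\mathcal R$?*

The PCP theorem [1] and the parallel repetition theorem [12] imply the following. For every integer $p\ge2$ there is $q\ge p$ such that it is $\mathcal{NP}$-hard to distinguish *yes-instances*, in which all edges can be satisfied, from *no-instances*, in which every labelling satisfies at most a fraction $1/p$ of the edges.

Let $X$ consist of all families $x=(x_u)_{u\in\mathcal L\cup\mathcal R}$ of probability vectors on $[q]$ with

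$$x_{u',b}=\sum_{a:\,\pi_e(a)=b}x_{u,a}\qquad\text{for all edges }e=(u,u')\text{ and all }b\in[q].$$

If this polytope is empty, then we have a no-instance, and we let $X$ contain only the family of uniform vectors. We call $x_u$ *spread* if all its entries are at most $1/p$.

**Lemma 4.1** *For a yes-instance, $X$ contains a family of unit vectors. For a no-instance, every $x\in X$ has a spread vector $x_u$ with $u\in\mathcal L$.*

**Proof** The first claim is immediate, and so is the second if $X$ was replaced. Otherwise, suppose that each $u\in\mathcal L$ has a label $a_u$ with $x_{u,a_u}>1/p$. For each edge $e=(u,u')$, the label $\pi_e(a_u)$ then has mass above $1/p$ in $x_{u'}$. There are fewer than $p$ such labels at $u'$. Choosing one of them at random satisfies $e$ with probability above $1/p$, which is impossible for a no-instance. ∎

**Definition 4.1** *A* template *with horizon $T$ and span $B$ is a directed acyclic graph $H$ with integers $0\le\ell_a(v)\le r_a(v)\le T$ for all nodes $v$ and labels $a\in[q]$. We write $I_a(v)=\{\ell_a(v)+1,\dots,r_a(v)\}$. An arc $(v,v')$ is an* $a$-break *if $r_a(v)\le\ell_a(v')$, and an* $a$-link *otherwise. We require:*

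(T1) *Every $a$-link $(v,v')$ satisfies $\ell_a(v)=\ell_a(v')$ and $r_a(v)\le r_a(v')$.*

(T2) *Every path of $a$-links has at most $B$ nodes.*

(T3) *There is a path whose intervals $I_a(v)$ cover $[T]$ for every $a$.*

Given a template and $W\in\mathbb N$, we construct a network with one *branch* for each $u\in\mathcal L$. The branch contains $W$ *twins* $(u,v,1),\dots,(u,v,W)$ of every node $v$ of $H$. For each arc $(v,v')$ of $H$, all twins of $v$ precede all twins of $v'$ in the same branch. We add a source before the tasks without predecessors and a sink after the tasks without successors. If $H$ has no redundant arcs, then neither has the network.

The source and the sink have duration zero. For $i=(u,v,s)$ we set

$$d_i(x;\xi)=\sum_{a\in[q]}x_{u,a}\sum_{\tau\in I_a(v)}\xi_{i,a,\tau},\qquad\Xi=\Big\{\xi\ge0:\ \sum_i\xi_{i,a,\tau}\le1\ \ \forall a\in[q],\ \tau\in[T]\Big\}.$$

This is a linear instance $\mathcal I$. A task path $P$ through branch $u$ satisfies

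$$\phi(x;P)=\sum_{a\in[q]}x_{u,a}\,\Big|\bigcup_{(u,v,s)\in P}I_a(v)\Big|.\tag{5}$$

By (T3), every allocation has worst-case makespan $T$. Hence $\mathrm{OPT}=T$.

**Lemma 4.2** *For a yes-instance, some replacement graph with at most $B$ tasks per arc has the bound $T$.*

**Proof** Choose $x\in X$ with $x_{u,a_u}=1$ for all $u$. In branch $u$, use the endpoints $\ell,r$ and the links and breaks of label $a_u$. Set $\ell=r=0$ at the source and $\ell=r=T$ at the nodes $n$ and $n+1$. All arcs incident to these three nodes are then breaks.

Let $F$ contain the segments that consist of links only. An atom consists of zero or more links followed by one break, so it has at most $B$ tasks by (T2). Consider an atom $\sigma$ with first task $j$, last task $i$ and end node $l$. By (5) and (T1),

$$\phi(x;\sigma)=r(i)-\ell(j)\le\ell(l)-\ell(j).$$

Thus $(x,y)$ with $y=\ell$ is feasible in (2) for the graph $\overline E(F)$ of Lemma 3.1, and its value is $T$. ∎

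The next lemma shows that a small family of task paths cannot contain long pieces of all paths. A *copy* of $H$ in a branch consists of one twin of each node of $H$.

**Lemma 4.3** *Let $W>2^{|H|}$, let $K\ge2$ and let $\mathcal D$ be a family of at most $W^{K-1}$ task paths. Then every branch contains a copy of $H$ that shares fewer than $K$ tasks with each member of $\mathcal D$.*

**Proof** Choose the twins independently and uniformly. A task path contains at most one twin of each node. It therefore shares $K$ or more tasks with the copy with probability at most $2^{|H|}W^{-K}<W^{1-K}$. The union bound completes the proof. ∎

For a fixed template, we take $W$ to be the maximum of the size of the Label Cover instance and a sufficiently large constant. Then $n=\mathcal O(W^2)$, $m=\mathcal O(W)$, the dimension of $\xi$ is $\mathcal O(W^2)$, and there are $\mathcal O(W^{B+2})$ segments with at most $B$ tasks. Setting $M=W^{B+3}$, we obtain a polynomial-time reduction with

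$$W>2^{|H|},\qquad\langle\mathcal I\rangle\le W^6,\qquad U_M=\mathrm{OPT}\ \text{ for yes-instances.}\tag{6}$$

The exponents in (6) and in $M$ depend on the template only through its span $B$.

### 4.2 The Trade-Off between Size and Accuracy

For a family $\mathcal D$ of task paths, we define the *cover bound*

$$C(\mathcal D)=\inf_{x\in X}\ \max_{P\text{ full}}\ \inf\Big\{\sum_{\sigma\in\mathcal D}\lambda_\sigma\phi(x;\sigma):\ \lambda\ge0,\ \sum_{\sigma\in\mathcal D}\lambda_\sigma\mathbb I_\sigma\ge\mathbb I_P\Big\}.$$

The covers may be fractional, and they may use paths that are not contained in $P$. Each of $U(\overline E)$, $\Pi(\mathcal D)$ and $S_k(F)$ is at least the cover bound of the task paths that it uses. The same is true of auxiliary graphs with additional nodes, provided that every full path is covered by the arc labels of a walk to the terminal node.

**Theorem 4.1** *Fix real numbers $\kappa\ge1$, $c\ge0$ and $\epsilon>0$. Given a linear instance $\mathcal I$ without redundant arcs and a number $M$, it is $\mathcal{NP}$-hard to distinguish between the following cases:*

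*(i) $U_M=\mathrm{OPT}$.*

*(ii) $C(\mathcal D)\ge(1+1/\kappa-\epsilon)\,\mathrm{OPT}$ for every family $\mathcal D$ of at most $\langle\mathcal I\rangle^cM^\kappa$ task paths.*

**Proof** Let $p\ge2$, $h$ and $N$ be positive integers, let $q$ correspond to $p$, and set $B=qh$. The template is the chain $0\to1\to\dots\to NB$ with

$$\ell_a(j)=|\{s\in[j]:\ s\equiv ah\pmod B\}|,\qquad r_a(j)=\ell_a(j)+1,\qquad T=N+1.$$

The arc into $j$ is an $a$-break precisely if $j\equiv ah\pmod B$. Properties (T1)–(T3) follow, and (6) shows that yes-instances satisfy (i).

Consider a no-instance, a family $\mathcal D$ as in (ii) and any $x\in X$. Choose $u\in\mathcal L$ such that $x_u$ is spread. For $j\in[NB]$, let $z_j=x_{u,a}$ if $j\equiv ah\pmod B$, and let $z_j=0$ if there is no such $a$. Set $z_0=0$. Then $z_j\le1/p$ and $\sum_jz_j=N$. If a task path $\sigma$ occupies the nonempty interval $J_\sigma$ of chain positions in branch $u$, then (5) gives

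$$\phi(x;\sigma)=1-z_{\min J_\sigma}+\sum_{j\in J_\sigma}z_j\ \ge\ 1-\frac1p+\sum_{j\in J_\sigma}z_j.\tag{7}$$

Set $K=\lceil6c+\kappa(B+3)\rceil+1$, so that $|\mathcal D|\le W^{K-1}$. Let $P$ be the full path through the copy that Lemma 4.3 provides in branch $u$. Take any fractional cover $\lambda$ of $P$, and consider only the members of $\mathcal D$ that meet this copy. Each covers fewer than $K$ of its $NB+1$ tasks, so their weights sum to at least $NB/K$. Every position is covered with weight at least one. By (7), the cover costs at least $(1-1/p)NB/K+N$.

With $N=p$, we obtain

$$\frac{C(\mathcal D)}{\mathrm{OPT}}\ge\frac p{p+1}\Big(1+\Big(1-\frac1p\Big)\frac BK\Big).$$

For fixed $p$, the ratio $B/K$ tends to $1/\kappa$ as $h\to\infty$. Choosing first $p$ and then $h$ large enough yields (ii). ∎

For $\kappa=k$, this matches Theorem 3.1. If the bound is required to be exact, the same template gives an almost exponential gap in size.

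**Proposition 4.1** *Fix $\delta\in(0,1)$. It is $\mathcal{NP}$-hard to distinguish linear instances with $U_M=\mathrm{OPT}$ for a given $M=\mathcal O(n)$ from those in which every dictionary $\mathcal D$ with $\Pi(\mathcal D)=\mathrm{OPT}$ has at least $2^{n^{1-\delta}}$ segments.*

**Proof** Use the chain template with $p=2$, $h=1$, $W=2$ and $N=(4|\mathcal L|)^{\lceil1/\delta\rceil}$. The span $B=q$ is constant, and all tasks except the source have at most two successors. For yes-instances, Lemma 4.2 therefore gives an exact graph with $\mathcal O(n)$ arcs.

For a no-instance, let $x$ attain $\Pi(\mathcal D)=\mathrm{OPT}$ and let $x_u$ be spread. By the equation in (7), a partition that divides the chain of branch $u$ into $R\ge2$ intervals costs at least $N+R-(R-1)/2>\mathrm{OPT}$. Each of the $2^{NB+1}$ full paths of this branch thus needs its own segment. Finally, $n\le4|\mathcal L|(NB+1)\le(NB+1)^{1+\delta}$, so $NB+1\ge n^{1-\delta}$. ∎

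## 5 Limits of Replacements

Theorem 4.1 leaves open whether replacement graphs of size $M^k$ can approach the factor $1+1/k$. We show that they cannot improve on the factor $2$ at all.

**Theorem 5.1** *Fix $\kappa\in\mathbb N$ and $\epsilon\in(0,1)$. Given a linear instance $\mathcal I$ without redundant arcs and a number $M$, it is $\mathcal{NP}$-hard to distinguish between the following cases:*

*(i) $U_M=\mathrm{OPT}$.*

*(ii) $U(\overline E)\ge(2-\epsilon)\,\mathrm{OPT}$ for every replacement graph $\overline E$ with at most $(\langle\mathcal I\rangle M)^\kappa$ arcs.*

The proof exploits that (2) has only one variable per node, so any arc into a node can be combined with any arc out of it. On a path of slowly growing tasks, a small graph must end an arc just after a long task. On a path of rapidly shrinking tasks, it must start an arc at a comparatively long task. Our template forces both events to occur at the same node, and the bound then pays twice for almost the same time interval. Repeating this on many time scales nearly doubles the entire horizon.

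Fix $p\ge8$, the corresponding $q$ and an integer $K\ge2$. Set $h=p^2$ and $B=qh$, which do not depend on $K$. Define $\omega_0=0$ and

$$\omega_j=p^{K+2-j}(p+1)^{j-1}\ \ (j\in[K+1]),\qquad\Lambda=2\omega_1\omega_{K+1},\qquad N=p\Lambda^K,\qquad T=\Lambda^{NK}.$$

The numbers $\omega_1,\dots,\omega_{K+1}$ are multiples of $p$ that grow by the factor $1+1/p$, and

$$\sum_{0\le i'<i}\Lambda^{i'}\omega_{K+1}\le\Lambda^i\qquad\text{for all }i\ge0.\tag{8}$$

Let $s_a(j)$ be the largest $s\in[j]$ with $s\equiv ah\pmod B$, and let $s_a(j)=1$ if there is none. The template $H$ has two kinds of nodes, each with a *base time* $t\in\{0,\dots,T\}$.

- *Idle nodes* $(t,\nu)$ exist for $\nu\in[(2T+1)K]$. They have $\ell_a=r_a=t$.
- *Ramp nodes* $(t,i,j)$ exist for $0\le i<NK$ and $j\in[K+1]$ whenever $t+\Lambda^i\omega_j\le T$. They have $\ell_a=t+\Lambda^i\omega_{s_a(j)-1}$ and $r_a=t+\Lambda^i\omega_j$.

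Since $r_a$ does not depend on $a$, we write $r$ for it. *Ramp arcs* lead from $(t,i,j)$ to $(t,i,j+1)$. *Jump arcs* lead from $v$ to $v'$ whenever the base time of $v'$ is at least $r(v)$, except that idle nodes with equal base time are joined only in order of increasing $\nu$.

The graph is acyclic: sort by base time, and within one base time list the idle nodes by $\nu$ and then the ramp nodes by $j$. Jump arcs are $a$-breaks for all $a$. The ramp arc into $(t,i,j)$ is an $a$-break if $j\equiv ah\pmod B$; otherwise it preserves $\ell_a$ and increases $r$. This proves (T1) and (T2). The path through the nodes $(t,0,1)$ for $t=0,\omega_1,\dots,T-\omega_1$ proves (T3).

We assign the integer weight $w(v)=(1-2/p)\Lambda^i\omega_j$ to each ramp node $v=(t,i,j)$, and the weight zero to each idle node. If $x_u$ is spread, then

$$\sum_{a\in[q]}x_{u,a}|I_a(v)|\ge w(v).\tag{9}$$

Indeed, exactly one of $j-h+1,\dots,j$ is a multiple of $h$, and it is congruent to $ah$ modulo $B$ for exactly one label $a$. All other labels satisfy $s_a(j)=1$ or $s_a(j)\le j-h$. For them, $\omega_{s_a(j)-1}\le(1+1/p)^{-h}\omega_j\le\omega_j/p$. The left-hand side of (9) is thus at least $(1-1/p)^2\Lambda^i\omega_j\ge w(v)$.

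We call a function $\chi$ from the nodes of $H$ to $\{0,\dots,2T\}$ *admissible* if every path $(v_1,v_2,\dots)$ of $H$ has a set of positions, called *cuts*, with two properties. First, any $K$ consecutive positions include a cut. Second,

$$\chi(v_{\mu'})-\chi(v_\mu)\ge w(v_s)\qquad\text{for all cuts }\mu,\mu'\text{ and all }s\text{ with }\mu\le s<\mu'.\tag{10}$$

**Lemma 5.1** *Every admissible function takes a value of at least $(2-8/p)T$.*

**Proof** *Step 1: idle nodes.* For each $t$, the pigeonhole principle gives $K$ idle nodes of base time $t$ on which $\chi$ has a common value $g(t)$. They form a path $Z_t$. Any path that traverses $Z_t$ has a cut in it. Applying (10) to $Z_t$ followed by $Z_{t'}$, for $t<t'$, shows that $g$ is nondecreasing.

*Step 2: growing tasks.* Let $0\le i<NK$ and $t+\Lambda^i\omega_{K+1}\le T$. The path $Z_t,(t,i,1),\dots,(t,i,K+1)$ has a cut in $Z_t$ and a cut at some node $(t,i,j)$ with $j\ge2$. Denote this node by $v(t,i)$. We have $w(t,i,j-1)=\frac{p-2}{p+1}\Lambda^i\omega_j$, so (10) gives

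$$\chi(v(t,i))\ge g(t)+(1-3/p)\big(r(v(t,i))-t\big).\tag{11}$$

*Step 3: shrinking tasks.* Let $b\in[N]$ and $t+\Lambda^{bK}\le T$. Set $t_1=t$ and define

$$v_e=v(t_e,\,bK-e),\qquad t_{e+1}=r(v_e)\qquad\text{for }e=1,\dots,K.$$

By (8), Step 2 applies each time and $t_{K+1}\le t+\Lambda^{bK}$. Jump arcs make $v_1,\dots,v_K,Z_{t_{K+1}}$ a path. It has a cut at some $v_e$ and a cut in $Z_{t_{K+1}}$. By (10) and (11),

$$g(t_{K+1})\ge\chi(v_e)+w(v_e)\ge g(t_e)+(2-5/p)(t_{e+1}-t_e).$$

Moreover, (8) yields $t_{K+1}-t_{e+1}\le\Lambda^{bK-e}\le(t_{e+1}-t_e)/p$. For $\beta=2-7/p$ we have $\beta(1+1/p)\le2-5/p$, and therefore

$$g(t_{K+1})-g(t_e)\ge\beta\,(t_{K+1}-t_e).\tag{12}$$

The points $t_e<t_{K+1}$ lie in $[t,t+\Lambda^{bK}]$ and differ from $t$ by multiples of $\Lambda^{(b-1)K}$.

*Step 4: all time scales.* Let $\gamma_b=\beta\big(1-(1-\Lambda^{-K})^b\big)$. We show by induction on $b\le N$ that

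$$g(t+\Lambda^{bK})-g(t)\ge\gamma_b\Lambda^{bK}\qquad\text{for all integers }0\le t\le T-\Lambda^{bK}.$$

For $b=0$ this is Step 1. For $b\ge1$, the interval in (12) occupies at least a fraction $\Lambda^{-K}$ of $[t,t+\Lambda^{bK}]$. The remainder is tiled by intervals of length $\Lambda^{(b-1)K}$, to which the induction hypothesis applies. The average slope of $g$ is thus at least $\gamma_{b-1}+\Lambda^{-K}(\beta-\gamma_{b-1})=\gamma_b$.

Finally, $g(T)\ge\gamma_NT\ge\beta(1-\exp(-p))\,T\ge(2-8/p)T$. ∎

The template $H$ has many redundant arcs. The following lemma removes them, so the hardness does not stem from a wasteful description of the precedences. It is a variant of Erdős's construction of graphs with large girth and chromatic number [6], and of its extension in [7]. We prove it in the appendix.

**Lemma 5.2** *For every directed acyclic graph $H$ and every finite set $\Gamma$, there is a directed acyclic graph $H'$ without redundant arcs and a map from $H'$ to $H$ that sends arcs to arcs, with the following property. For every $\Gamma$-valued function $\chi'$ on $H'$ there is a $\Gamma$-valued function $\chi$ on $H$ such that each path $(v_1,v_2,\dots)$ of $H$ is the image of a path $(v_1',v_2',\dots)$ of $H'$ with $\chi'(v_s')=\chi(v_s)$ for all $s$.*

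**Proof of Theorem 5.1** Choose an integer $p\ge8/\epsilon$. This determines $q$ and $B$. Set $K=\kappa(B+9)+1$, construct $H$, and apply Lemma 5.2 with $\Gamma=\{0,\dots,2T\}$. Give each node of $H'$ the intervals and the weight of its image.

Properties (T1) and (T2) carry over to $H'$. So does (T3), because every path of $H$ is the image of a path of $H'$. Thus $H'$ is a template of span $B$ that depends only on $\kappa$ and $\epsilon$. We use it in the reduction of Section 4.1. By (6), yes-instances satisfy (i).

Consider a no-instance and a replacement graph $\overline E$ with at most $(\langle\mathcal I\rangle M)^\kappa\le W^{K-1}$ arcs. Let $(x,y)$ be optimal in (2). We may assume that $y_{n+1}\le2T$. By Lemma 4.1, some $x_u$ with $u\in\mathcal L$ is spread. By Lemma 4.3, branch $u$ contains a copy of $H'$ that shares fewer than $K$ tasks with every arc of $\overline E$. On this copy, define

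$$\chi'(v)=\lfloor\min\{y_v,y_{n+1}\}\rfloor,$$

and let $\chi$ be the function on $H$ provided by Lemma 5.2.

We claim that $\chi$ is admissible. Given a path of $H$, take the corresponding path $(v_1',v_2',\dots)$ in the copy and extend it to a full path. By Observation 2.1(a), this full path is the concatenation of a walk in $\overline E$. Declare a position a cut if an arc of the walk starts there. If $K$ consecutive positions contained no cut, they would all be tasks of one arc, contrary to the choice of the copy.

The values of $y$ do not decrease along the walk, so $\chi'=\lfloor y\rfloor$ at the cuts. If $\mu$ and $\mu'$ are cuts and $\mu\le s<\mu'$, then the arc that has $v_s'$ as a task lies between them. By (2), (A1), (5) and (9),

$$y_{v'_{\mu'}}-y_{v'_\mu}\ge\phi(x;\{v_s'\})\ge w(v_s).$$

Since $w(v_s)$ is an integer, the inequality survives rounding down both values of $y$. This proves (10).

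All values of $\chi$ are values of $\chi'$, and hence at most $y_{n+1}$. Lemma 5.1 now gives $U(\overline E)\ge(2-8/p)T\ge(2-\epsilon)\,\mathrm{OPT}$. ∎

**Corollary 5.1** *If $\mathcal P\ne\mathcal{NP}$, then a polynomial $\rho$-competitive rule exists if and only if $\rho\ge2$.*

**Proof** Section 3 provides a rule for $\rho=2$. Suppose that there is one for some $\rho<2$. Its graphs have at most $(\langle\mathcal I\rangle M)^\kappa$ arcs for some $\kappa\in\mathbb N$. Apply it to the instances of Theorem 5.1 with $\epsilon<\min\{1,2-\rho\}$, and solve the linear program (2). The value is at most $\rho T$ in case (i) and exceeds $\rho T$ in case (ii). ∎

## 6 Conclusion

We determined how far the choice of replacements can improve the upper bounds of [14] on linear instances. A polynomial-time rule comes within a factor $2$ of the best graph of a given size, and no smaller factor is possible unless $\mathcal P=\mathcal{NP}$. Sliding windows reduce the factor to $1+1/k$. Under the same assumption, their dependence $M^k$ on the benchmark size has the optimal exponent among polynomial-time bounds based on path covers.

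Two questions remain open. Firstly, our hard instances hide the allocation that admits a small graph, although all their allocations are optimal. We do not know whether the threshold remains $2$ when the allocation is fixed.

Secondly, our results concern the worst case, and the template of Section 5 is a very large constant. We have not tested Algorithm 3.1 numerically. It would be useful to compare it with the greedy rule on the circuit sizing problems of [14].

## Appendix: Proof of Lemma 5.2

Let $c=|\Gamma|$ and let $D$ be a large integer. Replace each node of $H$ by a *fibre* of $D$ nodes, all mapped to it. For every arc $(v,v')$ of $H$, include each possible arc from the fibre of $v$ to the fibre of $v'$ independently with probability $\eta=D^{-1+1/(2|H|)}$.

The expected number of undirected cycles of length at most $|H|$ is at most

$$\sum_{l=3}^{|H|}(|H|D\eta)^l=\mathcal O(\sqrt D).$$

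Call a subset of a fibre *large* if it has at least $D/(4c)$ elements. The probability that some two large subsets of adjacent fibres have no arc between them is at most

$$|H|^2\,4^D\exp\big(-\eta D^2/(16c^2)\big),$$

which tends to zero as $D\to\infty$.

For sufficiently large $D$, Markov's inequality therefore gives an outcome with at most $D/2$ such cycles in which any two large subsets of adjacent fibres are joined by an arc. Delete one node from each of these cycles, and call the result $H'$. This graph is acyclic, and its paths have at most $|H|$ nodes. A redundant arc would close an undirected cycle of length at most $|H|$, so $H'$ has none.

Now let $\chi'$ be given. The fibre of each node $v$ retains at least $D/2$ nodes. It thus contains a set $C_v$ of at least $D/(2c)$ nodes on which $\chi'$ is constant. Let $\chi(v)$ be this constant.

Consider a path $(v_1,v_2,\dots)$ of $H$. Set $R_1=C_{v_1}$, and let $R_{s+1}$ contain the nodes of $C_{v_{s+1}}$ that have a predecessor in $R_s$. No arc leads from $R_s$ to $C_{v_{s+1}}\setminus R_{s+1}$. If $R_s$ is large, the latter set is therefore not large, and so $R_{s+1}$ is large. By induction, all sets $R_s$ are nonempty. Tracing predecessors backwards from the last of them yields the required path in $H'$. ∎
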